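\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\Large The normal--Gumbel law for extremes of Gaussian random fields with slowly varying correlations, with applications to Shepp statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $M(T)$ be the maximum over $[a,b]\times[0,T]$ of a standardized continuous Gaussian field that is homogeneous in its second coordinate. Suppose that the correlations at lag $v$ are uniformly asymptotic to a slowly varying function $w(v)\downarrow0$, with $w(1)=1$, and satisfy a H\"older condition in the first coordinate. With no assumption on the rate of decay, we prove that $M(T)-EM(T)$ is asymptotically the sum of a normal variable of variance $w(T)$ and an independent centered Gumbel variable of scale $\sqrt{\omega(T)/2}$, where
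$$\omega(T)=\sup_{1\le v\le T}\frac{w(v)-w(T)}{1+\ln(T/v)}.$$
For locally stationary fields with $w(T)\ln T\to\infty$, the correlations may also have a profile in the first coordinate, provided that its points of least variance are perfectly correlated. This extends a limit theorem of Tan and Zheng, which concerns correlations of order at most $1/\ln v$. For locally stationary fields in that range we find the limit law for any uniform limiting profile, and thereby correct their formula. Both results are applied to Shepp statistics.

\section{Introduction}

Let $X$ be a centered Gaussian process with stationary increments. Its standardized Shepp statistic is
$$\max_{\tau\in[a,b]}\frac{X(s+\tau)-X(s)}{\sqrt{E(X(s+\tau)-X(s))^2}},\qquad s\ge0.$$
Maximal increments of this kind, with or without standardization, were studied by Shepp (1971), Zholud (2008) and Kabluchko (2007, 2011) for Brownian motion, by Tan and Yang (2015) for fractional Brownian motion (fBm), and by D\c{e}bicki et al.\ (2016) for more general inputs.

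The largest value of the statistic on $[0,T]$ is the maximum $M(T)$ over $[a,b]\times[0,T]$ of a unit-variance Gaussian field that is homogeneous in $s$. Let $\delta(v)$ be the supremum of the absolute correlations of such a field at time lags at least $v$. Theorem 2.2 of Tan and Zheng (2019) makes the following assertion. The assumptions and norming constants are given in Section 2, and $\N$ is a standard normal variable.

\begin{theo}[as asserted by Tan and Zheng]\label{TZ}
If {\bf A1}, {\bf A2} hold and $\delta(v)\ln v\to r\in[0,\infty)$, then
\begin{equation}\label{old}
P\big(a_T(M(T)-b_T)\le x\big)\to E\exp\big(-e^{-x-r+\sqrt{2r}\N}\big).
\end{equation}
\end{theo}

The limit is the law of a Gumbel variable plus an independent normal one. For stationary sequences it goes back to Berman (1964) when $r=0$ and to Mittal and Ylvisaker (1975) when $r>0$. For $r=\infty$, normal limits were obtained under regularity conditions by Mittal and Ylvisaker (1975), Ho and McCormick (1999), and Li and Muirhead (2026). The last paper assumes that the correlation is asymptotic to a function that is almost constant on $[T^{1-\beta},T]$ for small $\beta$. It asks whether slow variation would suffice.

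We determine the asymptotic law for all slowly varying correlations, under the assumptions of Theorem \ref{main}. The sum of a normal and a Gumbel variable persists, but the Gumbel scale is no longer $(2\ln T)^{-1/2}$ in general. It is $\sqrt{\omega(T)/2}$, a maximal function of the correlation. Even when $r=\infty$, either summand can dominate along a subsequence. The form of $\omega$ recalls the initial slope of the concave hull of the variance profile in generalized random energy models; see Bovier and Kurkova (2004) and Arguin and Ouimet (2016). Our fields have no hierarchical structure, and their correlations are known only up to a factor $1+o(1)$.

For Shepp statistics the correlation at a large lag depends on the two window lengths. We allow such a dependence, both for $r=\infty$ and for $r<\infty$. It turns out that \eqref{old} is false in general when $r>0$, and Theorem \ref{finite} gives the law that replaces it.

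Section 2 states the results, Section 3 treats Shepp statistics, and Section 4 contains the proofs. Quoted results are collected in the Appendix. We write $\Psi$ for the standard normal tail function and $\varphi$ for the density.

\section{Main Results}

Let $K=[a,b]$. We allow $a=b$, which is the case of a stationary process. Let $\{Z(\tau,s),(\tau,s)\in K\times\R\}$ be a centered Gaussian field with continuous paths.

{\bf Assumption A1:} The law of $Z$ is invariant under shifts of $s$, and $\sigma^2(\tau)=\Var Z(\tau,s)>0$.

Let $r_v(\tau,\tau')$ be the correlation of $Z(\tau,s)$ and $Z(\tau',s+v)$, and put
$$M(T)=\max_{(\tau,s)\in K\times[0,T]}Z(\tau,s)/\sigma(\tau).$$

{\bf Assumption A2:} We have $a<b$, and distinct points have correlation less than $1$. For some $\alpha\in(0,2]$ and some continuous $g>0$, uniformly in $\tau$,
$$r_v(\tau,\tau+h)=1-g(\tau)(|v|^\alpha+|v+h|^\alpha)(1+o(1)),\qquad v,h\to0.$$

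{\bf Assumption A3:} There are a nonincreasing slowly varying $w:[0,\infty)\to(0,1]$, with $w=1$ on $[0,1]$ and $w(\infty)=0$, and a continuous $R$ with $\min_\tau R(\tau,\tau)=1$, such that
$$r_v(\tau,\tau')/w(|v|)\to R(\tau,\tau')\quad\text{uniformly on $K^2$ as }|v|\to\infty.$$
Moreover $R=1$ on $K_*\times K_*$, where $K_*=\{\tau:R(\tau,\tau)=1\}$.

{\bf Assumption A4:} For some $C,\nu>0$, all $v\ge0$ and all $\tau,\tau'\in K$,
$$|r_v(\tau,\tau)+r_v(\tau',\tau')-r_v(\tau,\tau')-r_v(\tau',\tau)|\le Cw(v)|\tau-\tau'|^\nu.$$

Fix $\tau_*\in K_*$. The monotonicity of $w$ is no restriction. Indeed, if $r_v(\tau_*,\tau_*)$ is slowly varying, it is asymptotic to $\int r_{uv}(\tau_*,\tau_*)\varphi(u)\,du$, which is nonincreasing in $v>0$ by the spectral representation. Define
$$\omega(T)=\sup_{1\le v\le T}\frac{w(v)-w(T)}{1+\ln(T/v)}.$$
Let $\G$ be a standard Gumbel variable minus its mean, independent of $\N$.

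\begin{theo}\label{main}
Assume {\bf A1}, {\bf A3}, {\bf A4}, and one of the following:
\begin{itemize}
\item[(i)] $R\equiv1$;
\item[(ii)] {\bf A2} holds and $w(T)\ln T\to\infty$.
\end{itemize}
Then, as $T\to\infty$,
\begin{equation}\label{law}
\sup_{x\in\R}\Big|P\big(M(T)-EM(T)\le x\big)-P\Big(\sqrt{w(T)}\,\N+\sqrt{\omega(T)/2}\;\G\le x\Big)\Big|\to0,
\end{equation}
and
\begin{equation}\label{var}
\Var M(T)\sim w(T)+\frac{\pi^2}{12}\,\omega(T).
\end{equation}
\end{theo}

The second result treats a nonconstant profile at the order $1/\ln v$. Let
$$\mathcal H_\alpha=\lim_{\lambda\to\infty}\lambda^{-1}E\exp\Big(\max_{t\in[0,\lambda]}\big(\sqrt2B_{\alpha/2}(t)-t^\alpha\big)\Big)$$
be the Pickands constant, where $B_{\alpha/2}$ is a standard fBm. Let $\mu$ be the probability measure on $K$ with density proportional to $g^{2/\alpha}$, and put
$$\mathcal C=\mathcal H_\alpha^2\int_a^bg(\tau)^{2/\alpha}d\tau,\qquad a_T=\sqrt{2\ln T},\qquad b_T=a_T+a_T^{-1}\ln\big(\mathcal C(2\pi)^{-1/2}a_T^{4/\alpha-1}\big).$$

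\begin{theo}\label{finite}
Assume {\bf A1}, {\bf A2}, and that $r_v(\tau,\tau')\ln|v|\to\Sigma(\tau,\tau')$ uniformly on $K^2$ as $|v|\to\infty$. Then $\Sigma$ is the covariance of a measurable centered Gaussian process $W$, and uniformly in $x\in\R$,
$$P\big(a_T(M(T)-b_T)\le x\big)\to E\exp\Big(-e^{-x}\int_Ke^{\sqrt2W(\tau)-\Sigma(\tau,\tau)}\mu(d\tau)\Big).$$
\end{theo}

{\bf Remark 2.1:} i) Case (i) of Theorem \ref{main} needs neither a local expansion nor a rate of decay. For $a=b$ it covers every continuous stationary Gaussian process whose correlation is slowly varying and tends to zero. We do not give an expansion of $EM(T)$.

ii) If $w(v)\ln v$ is eventually nondecreasing, then $w(v)-w(T)\le w(v)\ln(T/v)/\ln T$ for large $v\le T$. Hence $\omega(T)\sim1/\ln T$, and the Gumbel scale is the classical one. The hypotheses of Li and Muirhead (2026) imply $\omega=o(w)$, so that only the normal term survives. Their theorem also covers nonstationary fields on growing cubes, which we do not consider.

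iii) For $\Sigma\equiv r$, Theorem \ref{finite} gives \eqref{old}. This is the hypothesis that the proof of Tan and Zheng (2019) actually uses. Their $b_T$ lacks a factor $2^{2/\alpha-1/2}$ inside the logarithm, which we have restored.

{\bf Example 2.1:} Let $w$ be continuous and as in {\bf A3}. The function
\begin{equation}\label{polya}
\varrho(v)=\int_1^\infty(1-|v|/u)_+\,(-dw(u))
\end{equation}
is a correlation function, linear on $[0,1]$. For $v\ge0$ and $\lambda>1$ we have $(1-1/\lambda)w(\lambda v)\le\varrho(v)\le w(v)$, so $\varrho\sim w$. Also $|\varrho'|\le w$ on $(0,\infty)$. If $\xi_1,\xi_2$ are independent stationary Gaussian processes with covariance $\varrho$, then $Z(\tau,s)=\xi_1(s+\tau)+\xi_2(s)$ satisfies {\bf A1}--{\bf A4} with $R\equiv1$.

Now put $x_n=e^{n^2}$ and
$$w(e^x)=\exp\Big(-\int_0^x\sum_{n\ge1}\frac1n\mathbf 1_{[x_n,x_n+n^2]}(y)\,dy\Big).$$
This function is slowly varying, and $w(T)\ln T\to\infty$. At $\ln T=x_n$, $n\ge2$, it is constant on $[\sqrt T,T]$, so $\omega\le2/\ln T=o(w)$. At $\ln T=x_n+n^2$ we have $\omega/w\ge(e^n-1)/(1+n^2)\to\infty$. By continuity, every law $\sqrt{1-\rho}\,\N+\sqrt{\rho/2}\,\G$ with $\rho\in[0,1]$ is a subsequential limit for this single field. The same holds for the process $\xi_1$. As a by-product, Question 1.5 of Li and Muirhead (2026) has a negative answer.

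\section{Applications}

Let $0<a<b$, and let $X$ be a centered continuous Gaussian process on $\R$ with stationary increments. Stationary processes are included. Put $\sigma_X^2(t)=E(X(t)-X(0))^2$ and $Z(\tau,s)=X(s+\tau)-X(s)$, so that $M(T)$ is the maximum of the standardized Shepp statistic.

{\bf Assumption B1:} $\sigma_X^2$ is positive and twice continuously differentiable on $(0,\infty)$, and $\sigma_X^2(t)\sim a_1t^\alpha$ as $t\downarrow0$, where $a_1>0$ and $\alpha\in(0,2)$.

{\bf Assumption B2:} The function $\psi=\frac12(\sigma_X^2)''$ satisfies $\psi(t)\to0$ and $\psi(t)\ln t\to r\in[0,\infty]$ as $t\to\infty$. If $r=\infty$, then $\psi$ is slowly varying.

\begin{pro}\label{shepp}
Assume {\bf B1} and {\bf B2}. Put $c(\tau)=\tau/\sigma_X(\tau)$ and $c_*=\min_Kc$.

(i) If $r=\infty$, then \eqref{law} and \eqref{var} hold for any $w\sim c_*^2\psi$ that is normalized as in {\bf A3}.

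(ii) If $r<\infty$, then with $g=a_1/(2\sigma_X^2)$, uniformly in $x$,
$$P\big(a_T(M(T)-b_T)\le x\big)\to E\exp\Big(-e^{-x}\int_a^be^{\sqrt{2r}\,c(\tau)\N-rc(\tau)^2}\mu(d\tau)\Big).$$
\end{pro}

{\bf Example 3.1:} Let $X(t)=B_{\alpha/2}(t)+\int_0^t\xi(u)\,du$, where $\xi$ is an independent stationary Gaussian process with a covariance $\varrho$ of the form \eqref{polya}, and $\varrho(t)\ln t\to r\in(0,\infty]$. Then {\bf B1} and {\bf B2} hold. The function
$$c(\tau)^{-2}=\tau^{\alpha-2}+2\int_0^1(1-u)\varrho(\tau u)\,du$$
is strictly decreasing. Thus $c_*=c(a)$, and for $r=\infty$ the shortest windows determine the law.

For $r<\infty$ the hypotheses of Theorem \ref{TZ} hold, with $\delta(v)\ln v\to r'=rc(b)^2$. The mixing variable in \eqref{old} then has mean $1$ and second moment $e^{2r'}$. The one in Proposition \ref{shepp} has mean $1$ and second moment
$$\iint e^{2rc(\tau)c(\tau')}\mu(d\tau)\mu(d\tau')<e^{2r'}.$$
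By the uniqueness of Laplace transforms, \eqref{old} fails here, whatever the centering.

\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line. The variables $\xi,\xi_0,\xi_1,\dots$ are independent standard normal variables, independent of everything else.

\subsection{Proof of Theorem \ref{main}}

We subtract a moving average, which produces the normal term. We then bound the exponential decay rate of the tail of the remaining maximum from both sides. Lemma \ref{steep} gives the lower bound on the rate and Lemma \ref{anti} gives the upper bound. The two bounds coincide, which forces the Gumbel law.

Fix $\beta>0$ and $y\ge1/\beta$. For a random variable $U$ with values in $[-\infty,\infty)$, put
$$\J(U)=P(U>y)-e^{-\beta y}P(U>0).$$
Call $U$ \emph{$p$-flat} if $P(U>-u)\le2pe^{\beta u}$ for all $u\ge0$.

\begin{lem}\label{flat}
Let $(X_i)_{i\in F}$ be a finite Gaussian family with arbitrary means and positive variances. The function $h\mapsto\J(\max_i(X_i+h_i))$ on $[-\infty,0]^F$ has a maximizer for which $U=\max_i(X_i+h_i)$ is $p$-flat with $p=P(U>0)$.
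\end{lem}

\textbf{Proof:} A maximizer exists by continuity and compactness. Suppose first that the family is nondegenerate. Discard the coordinates with $h_i=-\infty$; if none remains, there is nothing to prove. Let $\phi$ be the density of the remaining vector $X+h$, and put
$$f_i(u)=\frac{\partial}{\partial h_i}P(U>u)=\int_{\{z_j\le u,\ j\ne i\}}\phi(z)\big|_{z_i=u}\prod_{j\ne i}dz_j.$$
Each $f_i$ is log-concave by Pr\'ekopa's theorem, and $f=\sum_if_i$ is the density of $U$.

Since $h_i$ may be decreased, optimality gives $f_i(y)\ge e^{-\beta y}f_i(0)$. Concavity of $\ln f_i(u)+\beta u$ then yields $f_i(u)\le f_i(0)e^{-\beta u}$ for $u\le0$, and the reverse inequality on $[0,y]$. Summing over $i$, we get $p\ge f(0)(1-e^{-1})/\beta\ge f(0)/(2\beta)$, and
$$P(U>-u)\le p+f(0)(e^{\beta u}-1)/\beta\le2pe^{\beta u}.$$

In general, apply this to $(X_i+\xi_i/n)$ and take a convergent subsequence of maximizers. All the probabilities involved converge, because the limiting maxima have no atoms in $\R$. \hfill$\Box$

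\begin{lem}\label{pair}
Let $U_j=\max_{i\in F_j}X_i$, $j=1,2$, be $p$-flat, with $F_1,F_2$ finite. Suppose that the $X_i$ and a standard normal variable $N$ are jointly Gaussian, and that $0\le c_i:=\Cov(X_i,N)\le\bar c$ for all $i$.

(a) For $z\ge\beta\bar c$, we have $P(U_1>0,N>z)\le2pe^{-(z-\beta\bar c)^2/2}$.

(b) If $\Delta\ge0$ and $\Cov(X_i,X_{i'})-c_ic_{i'}\le\Delta$ for all $i\in F_1$, $i'\in F_2$, then
$$P(U_1>0,U_2>0,N\le z)\le32p^2e^{2\beta^2\Delta}/\Psi(z).$$
\end{lem}

\textbf{Proof:} (a) For $\lambda\ge0$, a Gaussian change of measure gives
$$E[e^{\lambda N};U_1>0]=e^{\lambda^2/2}P\Big(\max_{i\in F_1}(X_i+\lambda c_i)>0\Big)\le2pe^{\lambda^2/2+\beta\lambda\bar c}.$$
Apply Markov's inequality with $\lambda=z-\beta\bar c$.

(b) Let $P_u$ denote the conditional law given $N=u$. Since $c_i\ge0$, the probability $P_u(U_j>-x)$ is nondecreasing in $u$. It is therefore at most $P(U_j>-x)/\Psi(u)\le2pe^{\beta x_+}/\Psi(u)$.

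Under $P_u$, compare two pairs of families. In the first pair, add $\sqrt\Delta\,\xi_j$ to the $j$th family. In the second, make the two families independent and add $\sqrt\Delta\,\xi$ to both. The marginal laws agree, and the second pair has larger cross covariances. Slepian's inequality and inclusion--exclusion give
\begin{align*}
\tfrac14P_u(U_1>0,U_2>0)&\le P_u\big(U_1+\sqrt\Delta\xi_1>0,\ U_2+\sqrt\Delta\xi_2>0\big)\\
&\le\frac{4p^2}{\Psi(u)^2}Ee^{2\beta\sqrt\Delta\,\xi_+}\le\frac{8p^2e^{2\beta^2\Delta}}{\Psi(u)^2}.
\end{align*}
Finally, $\int_{-\infty}^z\varphi(u)\Psi(u)^{-2}du\le1/\Psi(z)$. \hfill$\Box$

\medskip
Call $X$ \emph{admissible} if it is a centered continuous Gaussian field on $A\times\R$, with $A\subset K$ compact, that is homogeneous in $s$ and has positive variances. Write $t=(\tau,s)$, $t'=(\tau',s')$ and $M_X(\ell)=\max_{A\times[0,\ell]}X$. Put $k(\ell)=1+\ln(1/\ell)$.

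\begin{lem}\label{steep}
Let $0<\beta<\sqrt2$. There are $\eps,\eta,q\in(0,1)$ and $C$, depending only on $\beta$, with the following property. Let $X$ be admissible with variances at most $V$, where $V\ge1$. Suppose that for every interval $I$ of length $\ell\le1$ with $k(\ell)\le V$ there is a standard normal $N_I$, jointly Gaussian with $X$, such that on $A\times I$
\begin{equation}\label{H}
\begin{gathered}
0\le c_I(t):=EX(t)N_I\le\sqrt{k(\ell)},\\
EX(t)X(t')-c_I(t)c_I(t')\le\eps k(\ell)\quad\text{if }|s-s'|\ge\ell/8.
\end{gathered}
\end{equation}
If $P(M_X(1)>x)\le q$, then for all $y\ge1/\beta$ and $0<\ell<1$,
$$P(M_X(\ell)>x+y)\le e^{-\beta y}P(M_X(\ell)>x)+C\ell^{1+\eta}.$$
\end{lem}

\textbf{Proof:} A \emph{lowered maximum carried by $I$} is a variable $U=\max_{t\in F}(X(t)-x+h_t)$, with $F\subset A\times I$ finite and $h\in[-\infty,0]^F$. Let $J(\ell)\ge0$ be the supremum of $\J(U)$ over the lowered maxima carried by an interval of length $\ell$. By continuity of paths, it suffices to prove $J(\ell)\le C\ell^{1+\eta}$. By Lemma \ref{flat}, we need only consider those $U$ that are $p$-flat with $p=P(U>0)$. Note that $p\le q$.

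Choose $\beta'\in(\beta,\sqrt2)$ and $\eps,\kappa\in(0,1)$ with
$$\beta'^2/2+2\beta^2\eps<1-\kappa,\qquad\kappa\le(\beta'-\beta)^2/2.$$
Put $\eta=\kappa/7$ and $z(k)=\beta'\sqrt k+z_0$, where $z_0>0$ satisfies $4e^{-z_0^2/2}\le1-2^{-\kappa}$. Let $I$ be as in the statement and $k\ge k(|I|)$. For $p$-flat lowered maxima $U',U''$ carried by $I$, Lemma \ref{pair} gives
\begin{align}
P(U'>0,N_I>z(k))&\le\tfrac12(1-2^{-\kappa})\,p\,e^{-\kappa k},\label{one}\\
P(U'>0,U''>0,N_I\le z(k))&\le Cp^2e^{(1-\kappa)k}.\label{two}
\end{align}
The second bound requires their time sets to be at distance at least $|I|/8$.

\emph{Step 1: if $k(\ell)\le V$, then $p\le16\ell$.} We use a truncated second moment, a standard device for log-correlated fields; see e.g.\ Berestycki (2017). We may assume that $\ell\le1/8$ and that $U$ is carried by $[0,\ell]$. Let $n=\lfloor1/(8\ell)\rfloor$, and let $U_i$, $0\le i<n$, be the translate of $U$ by $2i\ell$ in time. For $j\ge0$ with $2^j\le n$, let $I_{ij}$ be the interval with center $2i\ell$ and length $\ell_j=2^{j+3}\ell\le1$. Put
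$$E_i=\{U_i>0\}\cap\bigcap_j\{N_{I_{ij}}\le z(k(\ell_j))\}.$$
Since $\sum_j\ell_j^\kappa\le(1-2^{-\kappa})^{-1}$, \eqref{one} gives $P(E_i)\ge p/2$.

If $2^j\le|i-i'|<2^{j+1}$, then $U_i$ and $U_{i'}$ are carried by $I_{ij}$, at distance at least $\ell_j/8$. Hence \eqref{two} gives
$$\sum_{i'\ne i}P(E_i\cap E_{i'})\le Cp^2\sum_j2^j\ell_j^{\kappa-1}\le C_1np^2.$$
By the Cauchy--Schwarz inequality,
$$q\ge P\Big(\bigcup_iE_i\Big)\ge\frac{np}{4(1+C_1np)}.$$
Take $q<1/(4+4C_1)$. Then $np\le1$, so $p\le16\ell$.

\emph{Step 2: a recursion.} Let $m=\lceil\ell^{-\eta}\rceil\ge2$, and suppose that $k(\ell/m^2)\le V$. Partition the carrying interval into $m^2$ consecutive equal cells, and group the cells by their index modulo $m$. For each class, consider the event that $U>y$ and that all coordinates exceeding $y$ lie in this class. These $m$ events are disjoint, so one of them has probability at most $p/m$. Delete that class. At most $m+1$ runs of cells remain, each of length at most $\ell/m$. Let $U^{(i)}$ be the restriction of $U$ to the $i$th run. The Bonferroni inequalities give
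$$\J(U)\le\sum_i\J(U^{(i)})+\frac pm+\sum_{i<i'}P(U^{(i)}>0,U^{(i')}>0).$$

Bound the last sum by a sum over at most $m^4$ pairs of nonadjacent cells. The restriction of $U$ to a cell is $p$-flat. For each pair apply \eqref{one} and \eqref{two}, with $I$ the convex hull of the two cells and $k=k(\ell/m^2)$. By Step 1, the pair contributes at most $Cm^2\ell^{1+\kappa}$. Since $m^6\ell^\kappa\le C\ell^\eta$, we obtain
\begin{equation}\label{rec}
\frac{J(\ell)}{\ell}\le(1+\ell^\eta)\frac{J(\ell/m)}{\ell/m}+C\ell^\eta.
\end{equation}

\emph{Step 3: if $k(\ell/m^2)>V$, then $J(\ell)=0$.} In this case $\ell^{1+2\eta}\le4e^{1-V}$. Step 1, applied to an interval of length $\max(\ell,e^{1-V})$, gives $p\le Ce^{-V/(1+2\eta)}$. As $\beta^2/2<1/(1+2\eta)$, it follows that $p\le\Psi(\beta\sqrt V)$ whenever $V\ge V_0(\beta)$. Taking $q\le\Psi(\beta\sqrt{V_0})$ makes this true for all $V$. If $p=0$, then $\J(U)=0$. Otherwise write $p=\Psi(u)$ with $u\ge\beta\sqrt V$. The Gaussian isoperimetric inequality gives
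$$P(U>y)\le\Psi(u+y/\sqrt V)\le\Psi(u)e^{-uy/\sqrt V}\le pe^{-\beta y}.$$

Now iterate \eqref{rec} until Step 3 applies. The length is at least halved each time, so $J(\ell)/\ell\le C\ell^\eta$. \hfill$\Box$

\medskip
A first consequence is a moment bound. For related bounds by hypercontractivity, see Chatterjee (2014) and Tanguy (2015). For tightness under two-sided logarithmic covariance estimates, see Acosta (2014).

\begin{lem}\label{mom}
Let $X$ be admissible, and suppose that $EX(t)X(t')\le\theta(1+\ln(T/|s-s'|))$ for $0<|s-s'|\le T$. Then $E|M_X(T)-EM_X(T)|^4\le C\theta^2$ with an absolute constant $C$.
\end{lem}

\textbf{Proof:} Take $\beta=1$ in Lemma \ref{steep}. The field $\sqrt{\eps/(4\theta)}\,X(\tau,Ts)$ satisfies \eqref{H} with $N_I$ independent of $X$. Choose $x(T)$ such that $P(M_X(T)>x(T))\le q\le P(M_X(T)\ge x(T))$. For $y\ge1$, a union bound over $n=\lceil e^{y/2}\rceil$ equal intervals gives
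\begin{equation}\label{right}
P\big(M_X(T)>x(T)+2y\sqrt{\theta/\eps}\big)\le n(e^{-y}+Cn^{-1-\eta})\le Ce^{-cy}.
\end{equation}

By scaling, now let $T=\theta=1$. For $m\ge2$ put $\theta_m=1+\ln(2m)$ and $x_m=x(1/(2m))$. The hypothesis holds with $(1/(2m),\theta_m)$ in place of $(T,\theta)$. Apply \eqref{right} with $y=C\theta_m$, and take a union bound over $2m$ intervals. This gives
$$P(M_X(1)>x_m+C\theta_m^{3/2})\le C/m.$$

For the lower tail, keep every second interval. The covariances between these $m$ blocks are at most $\theta_m$. Add $\sqrt{\theta_m}\,\xi_i$ to the $i$th block, and compare by Slepian's inequality with $m$ independent blocks plus a common $\sqrt{\theta_m}\,\xi$. We get
$$P(M_X(1)\le x_m-4\theta_m)\le(1-q)^m+(m+1)\Psi(2\sqrt{\theta_m})\le C/m.$$
So an independent copy $M'$ of $M_X(1)$ satisfies $P(|M_X(1)-M'|>C(\ln m)^{3/2})\le C/m$ for all $m\ge2$. Hence $E|M_X(1)-M'|^4\le C$, and Jensen's inequality finishes the proof. \hfill$\Box$

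\medskip
The next lemma is a variant of the anti-concentration inequalities of Nazarov (2003) and Chernozhukov et al.\ (2015).

\begin{lem}\label{anti}
Let $X,L$ be jointly Gaussian, centered and continuous on a compact subset of $\R^2$. Suppose that $\Gamma(t,t')=EL(t)X(t')$ is symmetric and positive semidefinite, with $\Gamma(t,t)\ge\gamma$. Then for every smooth nondecreasing $f:\R\to[0,1]$ with bounded derivative,
$$\gamma\,Ef'(\max X)\le E[f(\max X)\max L].$$
\end{lem}

\textbf{Proof:} It suffices to treat a finite index set. Put $S=\lambda^{-1}\ln\sum_ie^{\lambda X_i}$, $\pi_i=\partial S/\partial X_i$ and $f_\lambda=f+\|f'\|_\infty/\lambda$. Gaussian integration by parts gives
$$E\Big[f_\lambda(S)\sum_i\pi_iL_i\Big]=E\Big[f'(S)\sum_{i,j}\pi_i\pi_j\Gamma_{ij}+\lambda f_\lambda(S)\Big(\sum_i\pi_i\Gamma_{ii}-\sum_{i,j}\pi_i\pi_j\Gamma_{ij}\Big)\Big].$$
The inner difference is nonnegative, and $\lambda f_\lambda\ge f'$. So the right side is at least $\gamma Ef'(S)$. The left side is at most $E[f_\lambda(S)\max L]$. Let $\lambda\to\infty$. \hfill$\Box$

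\medskip
We return to the field of Theorem \ref{main}, and assume without loss of generality that $\sigma\equiv1$. Write $\omega=\omega(T)$, $d^2=w(T)+\omega$ and $k_T(v)=1+\ln(T/v)$. Then $d\to0$, and
\begin{equation}\label{wk}
w(v)\le w(T)+\omega k_T(v)\le d^2k_T(v)\quad(0<v\le T),\qquad\omega\ge\frac{1-w(T)}{1+\ln T}.
\end{equation}
By {\bf A3}, $|r_v|\le Cw(|v|)$ for all $v$. Lemma \ref{mom} therefore gives
\begin{equation}\label{tight}
E|M(T)-EM(T)|^4\le Cd^4.
\end{equation}
By Karamata's theorem, $\int_0^\ell w(u)\,du\sim\ell w(\ell)$. With {\bf A3}, this shows that for every fixed $B$,
\begin{equation}\label{kar}
\sup_{\tau,\tau'}\frac1\ell\int_{-B\ell}^{B\ell}\Big|\frac{r_v(\tau,\tau')}{w(\ell)}-R(\tau,\tau')\Big|\,dv\to0,\qquad\ell\to\infty.
\end{equation}

\begin{lem}\label{loc}
There are compact sets $K_T$ with $\tau_*\in K_T\subset K$ such that $\sup_{K_T^2}|R-1|\to0$ and $P(M(T)=\max_{K_T\times[0,T]}Z)\to1$.
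\end{lem}

\textbf{Proof:} In case (i) take $K_T=K$. In case (ii) fix $\epsilon\in(0,1/2)$. We show that, with probability tending to one, the maximum is not attained over $K^\epsilon=\{\tau:R(\tau,\tau)\ge1+4\epsilon\}$. Then $K_T=\{\tau:R(\tau,\tau)\le1+4\epsilon_T\}$ works when $\epsilon_T\to0$ slowly enough, since $R=1$ on $K_*^2$.

By {\bf A2}, one minus the correlation of nearby points $t,t'$ lies between $c_1|t-t'|^\alpha$ and $c_2|t-t'|^\alpha$. Fix $\lambda\ge1$ with $c_1\lambda^\alpha\ge2c_2$. Choose $h\le1/\lambda$ so small that:
\begin{itemize}
\item these bounds hold in squares of side $\lambda h$;
\item $R<1+\epsilon$ on $A_0^2$ for some $A_0=[\tau_0,\tau_0+\lambda h]\subset K$;
\item $K^\epsilon$ is covered by finitely many intervals $A_1=[\tau_1,\tau_1+h]\subset K$ with $R>1+3\epsilon$ on $A_1^2$.
\end{itemize}
Fix one such $A_1$. Take $D\ge2$ such that for $|u|\ge D-1$ we have $r_u\le(1+\epsilon)w(|u|)$ on $A_0^2$ and $r_u\ge(1+3\epsilon)w(|u|)$ on $A_1^2$.

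By the definition of $d$ there is $v\in[1,T]$ with $d^2k/4\le w(v)\le d^2k$, where $k=k_T(v)$. Put $\vartheta=\epsilon w(v)$. For $x,y\in[0,h]$ and integers $0\le j\le T/D$, define
\begin{align*}
X_1(x,y,j)&=Z(\tau_1+x,jD+y),\\
X_0(x,y,j)&=\sqrt{1-\vartheta}\,Z(\tau_0+\lambda x,2jD+\lambda y)+\sqrt\vartheta\,\xi_{\lfloor2jD/v\rfloor}.
\end{align*}
The correlations of $X_0$ are at most those of $X_1$. For $j=j'$ this follows from the choice of $\lambda$. For $j\ne j'$, let $u$ be the absolute time lag in $X_1$. The lag in $X_0$ is at least $u$. If the two points share the same $\xi_i$, then $u\le v$, so $\vartheta\le\epsilon w(u)$. In either case the correlation of $X_0$ is at most $(1+2\epsilon)w(u)$.

By Slepian's inequality, $\max X_1$ is stochastically dominated by $\max X_0$. We have $M(3T)=EM(T)+O_P(d)$ by \eqref{tight} and homogeneity. Also $EM(T)\ge c\sqrt{\ln T}$ by Sudakov's minoration. At most $3e^k$ of the $\xi_i$ occur. Hence
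$$\max X_0\le(1-\vartheta/2)EM(T)+O_P(d+\sqrt{\vartheta k})\le EM(T)-dk\big(c\epsilon d\sqrt{\ln T}-O_P(1)\big).$$
Since $d^2\ln T\to\infty$, we conclude that $(\max X_1-EM(T))/d\to-\infty$ in probability. A fixed number of time translates of the index set of $X_1$ cover $A_1\times[0,T]$. The claim now follows from \eqref{tight}. \hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{main}:} We work along an arbitrary sequence $T\to\infty$ and pass to subsequences freely. Assume that $\omega/d^2\to\rho\in[0,1]$. It suffices to find constants $m_T$ such that
\begin{equation}\label{goal}
(M(T)-m_T)/d\Rightarrow\sqrt{1-\rho}\,\N+\sqrt{\rho/2}\,\G.
\end{equation}
Indeed, \eqref{tight} then shows that $(EM(T)-m_T)/d$ is bounded and that the first two moments converge. This gives \eqref{var}. It also gives \eqref{law}, because the limit law is centered and continuous.

\emph{Step 1: the normal term.} As in Ho and McCormick (1999), we subtract an average. We let it move with $s$ in order to preserve homogeneity. On $K_T\times\R$ put
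$$\zeta(s)=\frac1T\int_s^{s+T}Z(\tau_*,u)\,du,\qquad Y(\tau,s)=Z(\tau,s)-\zeta(s).$$
By \eqref{kar}, both $EZ(\tau,s)\zeta(s')$ and $E\zeta(s)\zeta(s')$ equal $w(T)(1+o(1))$, uniformly for $\tau\in K_T$ and $|s-s'|\le3T$. Thus, uniformly for $|v|\le T$,
\begin{equation}\label{covY}
EY(\tau,s)Y(\tau',s+v)=r_v(\tau,\tau')-w(T)+o(w(T)).
\end{equation}
For large $T$, the field $Y$ is admissible with variances at most $1$.

For $0\le u\le3T$, the variance of $\zeta(s+u)-\zeta(s)$ is $o(w(T))$. It is also at most $CuT^{-2}\int_0^uw\le Cw(T)u/T$. Dudley's entropy bound yields
\begin{equation}\label{zeta}
E\max_{-T\le s\le2T}|\zeta(s)-\zeta(0)|=o(\sqrt{w(T)}).
\end{equation}
With $N_T=\zeta(0)/\sqrt{\Var\zeta(0)}$, Lemma \ref{loc} now gives
$$M(T)=\sqrt{w(T)}\,N_T+M_Y(T)+o_P(d).$$
Moreover $EY(t)N_T=o(d)$ uniformly on $K_T\times[0,T]$. Regressing $Y$ on $N_T$ shows that $M_Y(T)$ is within $o_P(d)$ of a variable independent of $N_T$. Put $m_T=EM_Y(T)$. It remains to prove
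\begin{equation}\label{goal2}
(M_Y(T)-m_T)/d\Rightarrow\sqrt{\rho/2}\,\G.
\end{equation}

By \eqref{wk} and \eqref{covY}, the covariance of $Y$ at a lag $v\in[\sqrt T,T]$ is at most $(\omega+o(d^2))k_T(v)$. At smaller lags it is at most $1\le C\omega k_T(v)$. So Lemma \ref{mom} gives
\begin{equation}\label{tightY}
E|M_Y(T)-m_T|^4\le C\omega^2+o(d^4).
\end{equation}
This proves \eqref{goal2} if $\rho=0$.

From now on let $\rho>0$ and $\beta_*=\sqrt{2/\rho}$. By Helly's theorem we may assume that, for every rational $\lambda\in(0,1]$,
$$P(M_Y(\lambda T)>m_T+xd)\to Q_\lambda(x)$$
at the continuity points of a nonincreasing function $Q_\lambda$.

\emph{Step 2: the decay rate is at most $\beta_*$.} We claim that
\begin{equation}\label{upper}
Q_\lambda(x+y)\ge e^{-\beta_*y}Q_\lambda(x),\qquad y\ge0.
\end{equation}
Choose $v\in[1,T]$ with $w(v)-w(T)\sim\omega k$, where $k=k_T(v)$. Since $w(T)=O(\omega)$, slow variation forces $k\to\infty$. Hence $w(v)\sim\omega k$ and $w(T)=o(w(v))$. If $v$ stays bounded, \eqref{wk} shows that we may take $v=1$. So assume that either $v=1$ or $v\to\infty$.

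If $v=1$, put $L=Y$ and $L_0=Z$. Otherwise let $L$ and $L_0$ be the convolutions in time of $Y$ and $Z$ with the kernel $v^{-1}(1-|u|/v)_+$. Then $\Gamma(t,t')=EL(t)Y(t')$ is a covariance function: it is that of $Y$ in the first case, and that of $v^{-1}\int_0^vY(\tau,s+u)\,du$ in the second. By \eqref{kar} and \eqref{covY}, both $\Gamma(t,t)$ and $\Var L_0(t)$ equal $w(v)(1+o(1))$, uniformly on $K_T\times\R$.

We also have $E\max_{K\times[0,v]}L_0\le C\sqrt{w(v)}$. For $v=1$ this holds by continuity of $Z$. For $v\to\infty$ it follows from Dudley's bound, because {\bf A4} and the Lipschitz property of the kernel give
$$\Var(L_0(t)-L_0(t'))\le Cw(v)\big(|\tau-\tau'|^\nu+|s-s'|^2/v^2\big),\qquad|s-s'|\le v.$$
Put $u_T=\sqrt{2w(v)k}$. Cover $[0,T]$ by at most $e^k$ intervals of length $v$, and apply Gaussian concentration to $L_0$ on each of them. Use \eqref{zeta} to control $L-L_0$. This gives
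$$E\Big(\max_{K_T\times[0,T]}L-u_T\Big)_+=o(u_T).$$

Let $f$ be as in Lemma \ref{anti}, and put $G(x)=Ef\big((M_Y(\lambda T)-m_T)/d-x\big)$. Since $du_T/w(v)\to\beta_*$, that lemma gives $-G'(x)\le\beta_*G(x)+o(1)$ uniformly in $x$. Integrate, let $T\to\infty$, and then let $f$ approach the indicator of $(0,\infty)$. This proves \eqref{upper} at continuity points. It follows that $Q_\lambda$ has no jumps, so \eqref{upper} holds everywhere.

\emph{Step 3: independence of blocks.} Let $I_1,\dots,I_n\subset[0,1]$ be disjoint closed intervals of rational lengths. By \eqref{covY}, the covariances of $Y$ between different blocks $K_T\times TI_i$ are bounded in absolute value by some $\Delta=o(d^2)$. Compare the blocks plus $\sqrt\Delta\,\xi_i$ with independent blocks plus a common $\sqrt\Delta\,\xi$. Then exchange the roles of the two perturbations. Slepian's inequality gives bounds in both directions, and by continuity of the $Q_\lambda$,
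$$P\Big(\max_i\max_{K_T\times TI_i}Y\le m_T+xd\Big)\to\prod_i\big(1-Q_{|I_i|}(x)\big).$$

By \eqref{tightY}, $F=1-Q_1$ is a distribution function with mean zero. We have $F\le(1-Q_\lambda)^{\lfloor1/(2\lambda)\rfloor}$. So $Q_\lambda(x)=O(\lambda)$ as $\lambda\to0$ at every $x$ with $F(x)>0$, and hence at every $x$ by \eqref{upper}. Now divide $[0,1]$ into $n$ equal intervals and remove a gap of length $\lambda$ from each. Letting $\lambda\to0$ gives $F=(1-Q_{1/n})^n$. Therefore
$$\Lambda(x):=-\ln F(x)=\lim_{n\to\infty}nQ_{1/n}(x)<\infty,\qquad\Lambda(x+y)\ge e^{-\beta_*y}\Lambda(x)\quad(y\ge0).$$

\emph{Step 4: the decay rate is at least $\beta_*$.} Fix $x\in\R$, $\beta\in(1,\sqrt2)$ and $\epsilon_0\in(0,1)$. Let $\eps,\eta,q$ be given by Lemma \ref{steep}. Choose $n_0$ with $Q_{1/n_0}(x)<q$, and put $T'=T/n_0$ and $\theta=\omega+\epsilon_0d^2$. We check that, for large $T$, the lemma applies to $X(\tau,s)=Y(\tau,T's)/\sqrt\theta$ with $V=1/\theta$.

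In the original time scale, we must consider intervals $I$ of length $\ell\le T'$ with $k:=k_{T'}(\ell)\le V$. By \eqref{wk}, $V\le(1+o(1))\ln T/(1+\epsilon_0)$. Hence $\ell\ge T^c$ for some $c>0$, and the estimates below are uniform in $I$. With $B=w(\ell)-w(T)$ we have
\begin{equation}\label{Bk}
w(\ell)=O(\theta k),\qquad B\le(\omega+o(d^2))k.
\end{equation}
For the second bound, use $B\le\omega(k+\ln n_0)$ when $k$ is large, and slow variation when $k$ is bounded.

Let $Y_I$ be the average of $Y(\tau_*,\cdot)$ over $I$, and let $t,t'\in K_T\times I$. By {\bf A3}, \eqref{kar} and \eqref{covY}, the quantities
$$\Var Y_I,\qquad EY(t)Y_I,\qquad EY(t)Y(t')\ \text{ for }|s-s'|\ge\ell/8$$
all equal $B+o(\theta k)$. If $B\le\eps\theta k/2$, take $N_I$ independent of $Y$. Otherwise take $N_I=Y_I/\sqrt{\Var Y_I}$. In that case $c_I(t)=(1+o(1))\sqrt{B/\theta}$, which is at most $\sqrt k$ by \eqref{Bk}, and the conditional covariances in \eqref{H} are $o(k)$. So \eqref{H} holds in both cases.

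Apply Lemma \ref{steep} and let $T\to\infty$. For $y\ge2$ and $n>n_0$ we get
$$Q_{1/n}(x+y)\le e^{-\beta y/\sqrt{\rho+\epsilon_0}}\,Q_{1/n}(x)+C(n_0/n)^{1+\eta}.$$
Multiply by $n$ and let $n\to\infty$. Then let $\beta\uparrow\sqrt2$ and $\epsilon_0\downarrow0$. Together with Step 3, this gives $\Lambda(x+y)=e^{-\beta_*y}\Lambda(x)$ for all $x$ and all $y\ge2$. Thus $e^{\beta_*x}\Lambda(x)$ is constant. Since $F$ is a distribution function with mean zero, it is the law of $\G/\beta_*$. This proves \eqref{goal2}, and hence \eqref{goal}. \hfill$\Box$

\subsection{Proof of Theorem \ref{finite}}

We follow the comparison scheme of Mittal and Ylvisaker (1975) and Tan and Zheng (2019), with the process $W$ in place of a single normal variable.

\textbf{Proof:} Let $\sigma\equiv1$. The kernel $\Sigma$ is continuous as a uniform limit. It is a covariance because it is the limit of $\ln\ell$ times the covariance of $\ell^{-1}\int_0^\ell Z(\cdot,s)\,ds$. Hence $W$ has a measurable version.

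Fix $x$ and put $u=b_T+x/a_T$, so that $T\mathcal Cu^{4/\alpha}\Psi(u)\to e^{-x}$. Fix $\gamma>0$ and $n\ge2$, and let $h=\gamma u^{-2/\alpha}$. Divide $K$ into $n$ equal intervals, and remove the last fraction $1/n$ of each. Call the resulting closed intervals $A_i$, and pick $\tau_i\in A_i$. For $0\le j<\lfloor T\rfloor$, let cell $(i,j)$ be the translate by $j$ in time of $(A_i\times[0,1-1/n])\cap h\mathbb Z^2$. Let $M'$ be the maximum of $Z$ over all cells. Theorem \ref{tail} and a union bound over unit time intervals give
\begin{equation}\label{grid}
\limsup_{T\to\infty}|P(M(T)\le u)-P(M'\le u)|\le e^{-x}\Big(1-(1-1/n)\sum_i\mu_\gamma(A_i)\Big).
\end{equation}

Let $Z_{ij}$ be independent copies of $Z$, independent of $W$. On cell $(i,j)$ put
$$\widetilde Z=\big(1-\Sigma(\tau_i,\tau_i)/\ln T\big)^{1/2}Z_{ij}+W(\tau_i)/\sqrt{\ln T}.$$
We compare $Z$ and $\widetilde Z$ by Theorem \ref{tools}(d). The total number $n_T$ of grid points satisfies $n_Te^{-u^2/2}\le C_\gamma u$. There are four kinds of pairs.

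For pairs in one cell, the two correlations differ by $O(|t-t'|^\alpha/\ln T)$. By {\bf A2} and compactness, $1-\bar r\ge c|t-t'|^\alpha$. These pairs contribute at most
$$\frac{C_\gamma u}{\ln T}\sum_{z\in h\mathbb Z^2}|z|^{\alpha/2}e^{-cu^2|z|^\alpha}=O(1/\ln T).$$

For pairs in different cells, $\bar r\le r_0$ for some $r_0\in(0,1)$ depending on $n$. Fix $0<\chi<(1-r_0)/(1+r_0)$. The pairs with lag at most $T^\chi$ contribute at most $T^{1+\chi-2/(1+r_0)+o(1)}\to0$.

For lags between $T^\chi$ and $T/\ln T$, both correlations are $O(1/\ln T)$, so each term is $O(e^{-u^2}/\ln T)$. There are $O(n_T^2/\ln T)$ such pairs, and they contribute $O(1/\ln T)$.

For larger lags, the correlations differ by at most $(\epsilon_n+o(1))/\ln T$, where $\epsilon_n\to0$ is the largest oscillation of $\Sigma$ on a set $A_i\times A_{i'}$. These pairs contribute at most $C_\gamma\epsilon_n+o(1)$, with $C_\gamma$ independent of $n$. Altogether,
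\begin{equation}\label{comp}
\limsup_{T\to\infty}|P(M'\le u)-P(\max\widetilde Z\le u)|\le C_\gamma\epsilon_n.
\end{equation}

Given $W$, the cells of $\widetilde Z$ are independent. The level for $Z_{ij}$ is $u+(\Sigma(\tau_i,\tau_i)-\sqrt2W(\tau_i)+o(1))/u$. Theorem \ref{tail} and bounded convergence give
$$P(\max\widetilde Z\le u)\to E\exp\Big(-e^{-x}(1-1/n)\sum_i\mu_\gamma(A_i)e^{\sqrt2W(\tau_i)-\Sigma(\tau_i,\tau_i)}\Big).$$
The variables $e^{\sqrt2W(\tau)-\Sigma(\tau,\tau)}$ have mean one and are $L^1$-continuous in $\tau$. Let $n\to\infty$ and then $\gamma\to0$, and use \eqref{grid} and \eqref{comp}. This gives the stated limit. The convergence is uniform because the limit is a continuous distribution function. \hfill$\Box$

\subsection{Proof of Proposition \ref{shepp}}

\textbf{Proof:} Assumption {\bf A1} is clear. Put $e_\tau=\mathbf 1_{[0,\tau]}/\sigma_X(\tau)$. For $v>b$,
\begin{equation}\label{far}
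r_v(\tau,\tau')=\iint e_\tau(x)e_{\tau'}(y)\psi(v+y-x)\,dx\,dy.
\end{equation}
If $r<\infty$, this gives the hypothesis of Theorem \ref{finite} with $\Sigma(\tau,\tau')=rc(\tau)c(\tau')$, so $W=\sqrt r\,c\,\N$. If $r=\infty$, it gives {\bf A3} with $R(\tau,\tau')=c(\tau)c(\tau')/c_*^2$.

Next we check {\bf A2}. Since $\sigma_X^2$ is $C^2$ near $K$, the variance of $Z(\tau+h,v)-Z(\tau,0)$ is
$$\sigma_X^2(|v|)+\sigma_X^2(|v+h|)+O(v^2+h^2).$$
It also equals $2\sigma_X(\tau)\sigma_X(\tau+h)(1-r_v(\tau,\tau+h))+O(h^2)$. As $\alpha<2$, the expansion in {\bf A2} follows with $g=a_1/(2\sigma_X^2)$.

Suppose that $r_v(\tau,\tau')=1$ for two distinct points. Then the Fourier transform of $e_\tau-e_{\tau'}(\cdot-v)$, a nonzero entire function, vanishes almost everywhere for the spectral measure of the increments of $X$. That measure is then purely atomic, so $u\mapsto r_u(\tau,\tau)$ is almost periodic. This contradicts $r_u(\tau,\tau)\to0$.

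It remains to check {\bf A4} when $r=\infty$. For large $v$, \eqref{far} bounds its left side by $Cw(v)\|e_\tau-e_{\tau'}\|_1^2\le Cw(v)|\tau-\tau'|^2$. For bounded $v$, the Cauchy--Schwarz inequality bounds it by $2(1-r_0(\tau,\tau'))\le C|\tau-\tau'|^\alpha$. Theorems \ref{main} and \ref{finite} now apply. \hfill$\Box$

\section{Appendix}

We record the results quoted above. Part (a) below is due to Pr\'ekopa (1973). For (b) and (c), and for the bounds of Dudley and Sudakov, see Ledoux and Talagrand (1991). Part (d) follows from the interpolation formula in the proof of Theorem 4.2.1 of Leadbetter et al.\ (1983), since $(1-x^2)^{-1/2}e^{-u^2/(1+x)}$ increases on $(-1,1)$ when $u\ge1$.

\begin{theo}\label{tools}
(a) Marginals of log-concave functions are log-concave.

(b) (Slepian.) For a Gaussian vector with fixed means and variances, $P(X_i\le u_i\text{ for all }i)$ is nondecreasing in the covariances.

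(c) (Isoperimetry.) Let $U$ be the maximum of a finite Gaussian family with variances at most $V$. If $P(U>0)=\Psi(u)$, then $P(U>y)\le\Psi(u+y/\sqrt V)$ for $y\ge0$. Also $P(U>EU+y)\le e^{-y^2/(2V)}$.

(d) (Normal comparison.) Let $X,\widetilde X$ be centered unit-variance Gaussian vectors with correlations $r_{ij},\tilde r_{ij}$. Suppose that $\bar r_{ij}=\max(r_{ij},\tilde r_{ij},0)<1$ for $i\ne j$. For $u\ge1$,
$$|P(\max X\le u)-P(\max\widetilde X\le u)|\le\sum_{i<j}\frac{|r_{ij}-\tilde r_{ij}|}{\sqrt{1-\bar r_{ij}}}\exp\Big(-\frac{u^2}{1+\bar r_{ij}}\Big).$$
\end{theo}

The last result specializes the tail asymptotics for locally stationary fields in Chan and Lai (2006) and Kabluchko (2007, 2011). See also Theorem 2.1 and the Appendix of Tan and Zheng (2019).

\begin{theo}\label{tail}
Assume {\bf A1} and {\bf A2}. Let $A\subset K$ be a finite union of nondegenerate closed intervals, and let $\ell>0$. As $u\to\infty$,
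$$P\Big(\max_{A\times[0,\ell]}Z/\sigma>u\Big)\sim\ell\,\mu(A)\,\mathcal Cu^{4/\alpha}\Psi(u).$$
If the maximum is restricted to $h\mathbb Z^2$ and $hu^{2/\alpha}\to\gamma>0$, the same holds with $\mu$ replaced by a measure $\mu_\gamma\le\mu$. Moreover $\mu_\gamma(K)\to1$ as $\gamma\to0$.
\end{theo}

\end{document}
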